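# Synthesis of Choreographies for Agent-Based Artifact Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A choreography gives each agent of an artifact system a protocol, depending only on its local database, so that the agents jointly meet a goal. We study the synthesis of choreographies for systems with a bounded dynamic state and a read-only catalogue of arbitrary finite size, accessed by existential lookups. Values are identifiers, rationals or natural numbers, which the system compares by equality and order. Agents may invent values. Protocols are arbitrary functions of the local state and need not be uniform or computable. Goals come from the universal fragment of a first-order temporal-epistemic logic.

We determine exactly the architectures for which it is decidable whether every catalogue admits a choreography. No sort occurring in the catalogue may be invented, and the relation "an agent that reads one sort invents another" must be acyclic. For such systems the problem is 2NEXPTIME-complete, and one finite object yields computable protocols for all catalogues. For every other architecture it is undecidable. It is also undecidable if goals may contain one existential path quantifier.

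Unlike verification, the problem cannot be solved by passing to a large finite domain. Our proof instead combines Milliken's tree theorem with the Nešetřil–Rödl theorem.

## 1. Introduction

In the interpreted systems model of a multi-agent system, each agent acts according to a protocol defined on its local states (Fagin et al., 1995). Belardinelli, Lomuscio and Patrizi (2013), henceforth BLP, extended this model to artifact systems, whose local states are databases over an infinite domain. They considered systems that are *bounded*, in that each state holds at most $b$ values, and *uniform*, in that their behaviour is insensitive to renaming values. They proved that first-order temporal-epistemic properties of such systems can be checked over a finite domain.

One of the two needs that motivate BLP is automatic choreography, for which model checking is meant to provide a basis. They verify given protocols and do not take up the problem of finding them. Three obstacles separate the two tasks.

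Firstly, the protocols sought cannot be assumed uniform. Suppose two agents see the same two offers and must pick the same one. No rule invariant under renaming achieves this, whereas comparing the encodings of the offers does. A negative answer is therefore meaningful only if it excludes all protocols.

Secondly, agents produce data, such as prices and order references. Their protocols are then functions with infinite range.

Thirdly, business processes consult catalogues whose contents and size are unknown at design time. In BLP these count towards the bound $b$.

The aim of this paper is to treat the three obstacles together and to locate the boundary of decidability.

### 1.1 Choreographies over Data

We model the hub and the agents' possible actions by a *plant*. Its dynamic state is bounded, and it may look up tuples in a finite catalogue of any size. Values have sorts, each of which is an infinite set, $(\mathbb Q,<)$ or $(\mathbb N,<)$. Goals are universal first-order temporal-epistemic formulas. They express, for instance, safety, liveness under fairness assumptions, and the attainment of knowledge or common knowledge.

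An *architecture* records which sorts occur in the catalogue, and which sorts each agent may read and invent. It is *stratified* if no catalogued sort is invented and invention is acyclic. Our results are as follows.

- For stratified plants, deciding whether every catalogue admits a choreography is 2NEXPTIME-complete. If the answer is positive, computable protocols can be constructed.
- For every architecture that is not stratified the problem is undecidable, already for invariants.
- For stratified plants it becomes undecidable if the goal may also require that some state be reachable.

The main step shows that arbitrary protocols, chosen separately for each catalogue, can be replaced by one finite *scheme*. We name values by terms whose leaves are binary strings and catalogue entries, and use Ramsey theory to make all decisions depend only on the type of the leaves. A liveness goal can hold on all finite domains and fail on an infinite one, so the argument must preserve a full copy of each infinite sort.

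### 1.2 Related Work

Artifact systems over arbitrary read-only databases were verified by Deutsch et al. (2009), and the use of amalgamation for this purpose comes from Bojańczyk et al. (2013). Finite abstractions have been applied to game-based synthesis and strategic reasoning over data (Calvanese et al., 2013; Belardinelli & Lomuscio, 2016). Proposition 7.1 shows that restriction to a finite domain gives wrong answers for our problem.

Register-bounded synthesis is decidable over several ordered domains (Exibard et al., 2022), also under partial observation (Dauvier et al., 2026). It constructs a single transducer, which inspects data only through the predicates of the domain and outputs stored values. We have several agents, whose protocols are unrestricted and may create values.

Over finite state spaces our protocols are the memoryless imperfect-information strategies of Schobbens (2004). Classifying architectures by decidability follows Finkbeiner and Schewe (2005), although their criterion concerns perfect recall and is unrelated to ours.

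Replacing an arbitrary solution by one that depends only on an order goes back to Ramsey (1930). The idea was applied to local algorithms by Naor and Stockmeyer (1995), and to decision problems on infinite structures by Bodirsky et al. (2013). The closest work is that of Klin et al. (2015, 2016) on constraint satisfaction and homomorphisms for definable structures. It covers, in essence, safety goals without invention. It does not address termination, which is not determined by finite substructures.

We borrow several further ideas. Terms over indiscernibles are due to Ehrenfeucht and Mostowski (1956), and acyclic sort dependencies are familiar from many-sorted logic (Abadi et al., 2010). The use of Milliken's theorem for $\mathbb Q$ comes from the theory of big Ramsey degrees (Devlin, 1979; see Hubička & Zucker, 2024). Our test for infinite runs is in the spirit of size-change termination (Lee et al., 2001) and gap-order systems (Bozzelli & Pinchinat, 2014).

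### 1.3 Scheme of the Paper

Section 2 defines the problem and states the main theorem. Section 3 develops the combinatorial tools, and Section 4 proves that finite schemes suffice. Sections 5 and 6 establish the complexity and undecidability results. Section 7 discusses a procurement scenario, and Section 8 concludes.

## 2. Artifact-Centric Plants

### 2.1 Domains and Catalogues

We fix finitely many *sorts*, each *nominal*, *dense* or *discrete*. Sorts of the last two kinds are *ordered*. Some sorts are marked as *catalogued*. A *static schema* is a finite set of relation symbols of positive arity over catalogued sorts.

**Definition 2.1 (Domain).** A *domain* $V$ consists of disjoint non-empty sets $V_\sigma$, one for each sort, a linear order on each ordered sort, and an interpretation of the static schema. It is *standard* if nominal sorts are countably infinite, dense sorts are isomorphic to $(\mathbb Q,<)$, discrete sorts are isomorphic to $(\mathbb N,<)$, and the static relations are finite. These relations form the *catalogue*.

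A *subdomain* is an induced substructure. For a database instance $D$, we write $adom(D)$ for the set of values occurring in it.

### 2.2 Plants and Protocols

**Definition 2.2 (Plant).** A *plant* $P$ consists of sorts and a static schema, together with:

- a bound $b$, written in unary;
- disjoint *dynamic schemas* $\mathcal D_0$ for the hub and $\mathcal D_1,\dots,\mathcal D_n$ for the agents, with nullary symbols allowed;
- for each agent, finitely many *action types* $\alpha(\bar x;\bar y)$, with *selected* parameters $\bar x$ and *invented* parameters $\bar y$, at least one type having no selected parameters;
- for each tuple of action types, one per agent, a first-order *transition formula*. Its free variables are their parameters, and it may use $=$, $<$, the static symbols, the dynamic symbols and their primed copies.

A *state* over $V$ is a tuple $s=\langle l_0,\dots,l_n\rangle$ of instances of the dynamic schemas with $|adom(s)|\le b$. The catalogue does not contribute to $adom(s)$. In the initial state $s_0$ all dynamic relations are empty.

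**Definition 2.3 (Protocols).** A *protocol* for agent $i$ maps each $\mathcal D_i$-instance $l$ over $V$ with at most $b$ values to a ground action whose selected parameters lie in $adom(l)$. The invented parameters may be any values of their sorts.

A tuple $\Pi$ of protocols induces a system $P[V,\Pi]$. It has a transition $s\to t$ if the transition formula holds for the actions that $\Pi$ prescribes in $s$. Unprimed symbols are read in $s$, primed symbols are read in $t$, and quantifiers range over $adom(s)\cup adom(t)$. We write $s\sim_i t$ if $s$ and $t$ have the same $i$-th component.

The choice of $t$ belongs to the hub. In this way the hub can introduce fresh values and look up tuples in the catalogue. An agent's memory is whatever the plant lets it keep in its local database. Preconditions can be enforced by an error flag.

With one nominal sort and no catalogue, $P[V,\Pi]$ is a bounded system in the sense of BLP, up to the elimination of constants. It need not be uniform.

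### 2.3 Goals

**Definition 2.4 (Goal).** A *goal* is a sentence $\varphi$ of the grammar

$$\varphi::=\phi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall x\,\varphi\mid\exists x\,\varphi\mid K_i\varphi\mid C\varphi\mid A\xi,$$

$$\xi::=\varphi\mid\xi\wedge\xi\mid\xi\vee\xi\mid X\xi\mid\xi\,U\,\xi\mid\xi\,R\,\xi,$$

where $\phi$ is any first-order formula over the static and dynamic symbols, $=$ and $<$.

As in BLP, quantifiers range over the active domain of the current state, and variables keep their values across modalities. The operator $A$ ranges over infinite runs, and $X,U,R$ are next, until and release, from which $F$ and $G$ are defined as usual. The formula $K_i\varphi$ holds at $s$ if $\varphi$ holds at all reachable $t\sim_i s$. Common knowledge $C$ is defined likewise from the transitive closure of the relations $\sim_i$ on reachable states.

Goals include the universal fragment of BLP's logic FO-CTLK. Their negations can be written with the dual operators $E$, $\bar K_i$ and $\bar C$, with negation confined to first-order formulas.

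We call $\Pi$ a *choreography* for $\varphi$ over $V$ if $P[V,\Pi]$ satisfies $\varphi$ at $s_0$. A subdomain $V'$ is *closed* under $\Pi$ if the actions prescribed in local states over $V'$ have all their parameters in $V'$.

**Lemma 2.5.** A choreography over $V$ restricts to a choreography over every subdomain closed under it.

**Proof.** The reachable states and the transitions over $V'$ are also reachable states and transitions over $V$. First-order formulas have the same truth value in both systems, and quantifiers have the same range. By induction, a negated goal formula that holds at a state and assignment over $V'$ also holds there over $V$. ∎

A sensible plant gives every state a successor. Our upper bound does not need this. The plants in our lower bounds satisfy it, since all situations that we do not mention lead to a harmless sink.

### 2.4 The Choreography Problem

The *choreography problem* asks, given a plant and a goal, whether there is a choreography over every standard domain. The protocols may depend on the entire catalogue.

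**Definition 2.6 (Architecture).** An *architecture* specifies the sorts, their kinds, the catalogued sorts, and sets of sorts $Read_i$ and $Inv_i$ for each agent $i$. A plant has this architecture if each $\mathcal D_i$ uses only sorts in $Read_i$, and the invented parameters of agent $i$ have sorts in $Inv_i$.

The *invention graph* has an edge $\sigma\to\tau$ whenever $\sigma\in Read_i$ and $\tau\in Inv_i$ for some $i$. The architecture, and any plant having it, is *stratified* if this graph has no cycle or loop and no $Inv_i$ contains a catalogued sort.

The hub is subject to no such restriction.

**Theorem 2.7.**

1. For stratified plants the choreography problem is 2NEXPTIME-complete. For a positive instance one can construct a program that, given a catalogue, computes the protocols of a choreography for it.
2. For every architecture that is not stratified, the problem is undecidable for plants with that architecture. This holds even for goals $AG\,\neg p$ with $p$ nullary.

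## 3. Types and Stable Relations

### 3.1 Strings

Let $T=\{0,1\}^*$, with positions numbered from $0$. We write $w\wedge w'$ for the longest common prefix, and $w|p$ for the prefix of length $\min(p,|w|)$.

We use two orders on $T$. The *shortlex* order compares lengths first and then compares lexicographically, and has type $\omega$. The order $\lhd$ compares the sequences $w10^\omega$ lexicographically, and is isomorphic to $\mathbb Q$.

**Definition 3.1 (Stretching).** Let $(u_v)_{v\in T}$ be words such that $|u_v|$ depends only on $|v|$. The associated *stretching* is the map

$$h(w_0\cdots w_{k-1})=u_\varepsilon\,w_0\,u_{w_0}\,w_1\,u_{w_0w_1}\cdots w_{k-1}\,u_{w_0\cdots w_{k-1}}.$$

Stretchings are injective and closed under composition. They preserve $\wedge$, comparisons of length, and both orders. They act on tuples componentwise.

The *levels* of $\bar a\in T^m$ are the numbers $|a_i\wedge a_j|$, including the case $i=j$. List them as $p_0<\dots<p_q$; there are fewer than $2m$. The *reduction* $red(\bar a)$ keeps in each string only the letters whose positions are levels. For every stretching $h$ we have $red(h\bar a)=red(\bar a)$.

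Let $v$ be a prefix of length $t$ of the $i$-th reduced string. The *filler* of $\bar a$ at $v$ is the factor of $a_i$ strictly between positions $p_{t-1}$ and $p_t$, where $p_{-1}=-1$. It does not depend on $i$, because two strings whose reductions share $v$ have a common prefix of length at least $p_t$.

Inserting the fillers shows that $\bar a$ is the image of $red(\bar a)$ under a stretching. Hence any property preserved and reflected by stretchings depends only on the reduction. So does the reduction of any subtuple.

Milliken's theorem (1979), for the binary tree, states the following. For every $k$ and every finite colouring of the restrictions of stretchings to $\{0,1\}^{<k}$, there is a stretching $h$ such that the restrictions of all maps $h\circ g$, with $g$ a stretching, have the same colour.

**Lemma 3.2.** Given finitely many finite colourings of powers of $T$, there is a stretching $h$ such that each colour of $h\bar a$ depends only on $red(\bar a)$.

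**Proof.** Let $k$ exceed the lengths of the strings in all reduced tuples of the relevant arities. Colour a stretching $g$ by the list of colours of the tuples $g\bar r$, with $\bar r$ reduced. Apply Milliken's theorem, and recall that each $\bar a$ has the form $g(red(\bar a))$. ∎

**Definition 3.3 (Shift).** Let $\bar a,\bar a'$ have the same reduction, with levels $p_0,\dots,p_q$ and $p'_0,\dots,p'_q$. The pair is a *shift* if for some $k\le q+1$:

- for $t<k$, we have $p_t=p'_t$ and $a_i|p_t=a'_i|p_t$ for all $i$;
- for $t\ge k$, we have $p'_t>p_q$.

A pair of empty tuples also counts as a shift.

These conditions are preserved and reflected by stretchings, so being a shift depends only on $red(\bar a\bar a')$.

**Lemma 3.4.**

1. For every finite set $F$ of tuples there is a stretching $h$ with the following property. If $\bar a\in F$ and $red(\bar c)=red(\bar a)$, then $h\bar c=g\bar a$ for some stretching $g$.
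2. Every infinite sequence $\bar a_0,\bar a_1,\dots$ in $T^m$ contains a shift $(\bar a_i,\bar a_j)$ with $i<j$.
3. If $(\bar a,\bar a')$ is a shift, there are stretchings $g,h$ with $g\bar a=\bar a$ and $g\bar a'=h\bar a$.

**Proof.** We begin with an observation.

(∗) Suppose $\bar a$ and $\bar a'$ have the same reduction, and their fillers satisfy $u'_v=x_vu_vy_v$, where $|x_v|$ depends only on $|v|$. Then $\bar a'$ is the image of $\bar a$ under a stretching.

Indeed, for $|v|=t$, insert $x_v$ after the prefix of length $p_{t-1}+1$, and $y_v$ after the prefix of length $p_t$. Each of these prefixes determines $v$. After other strings of the same lengths, insert equally many zeros.

Next define a stretching $h_{M,N}$. Its word $u_v$ is empty for $|v|<N$. For $|v|\ge N$ it is $F_1(v)F_2(v)\cdots$, where $F_1,F_2,\dots$ list all functions $\{0,1\}^{|v|}\to\{0,1\}^M$.

Let $\bar c$ be a tuple whose $t$-th level $p$ is at least $N$. The fillers of $h_{M,N}\bar c$ at indices of length $t$ end with the words $u_{c_i|p}$, and distinct indices correspond to distinct prefixes $c_i|p$. Hence any family of words with these indices and a common length at most $M$ occurs in these fillers at a common offset.

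For (1), let $M$ bound the lengths of the fillers of the tuples in $F$. Take $h=h_{M,0}$ and apply (∗).

For (2), pass to a subsequence with constant reduction. Let $k$ be least such that the $k$-th level is unbounded, or $q+1$ if there is none. Pass to a subsequence on which that level, if it exists, tends to infinity. Then pass to one on which the lower levels and the corresponding prefixes are constant. The first tuple and a sufficiently late one form a shift.

For (3), take $g=h_{p_q,\,p_q+1}$, which fixes $\bar a$. At indices of length less than $k$, the fillers of $g\bar a'$ equal those of $\bar a$. At longer indices they contain those of $\bar a$ at common offsets, because $p'_t>p_q$. Now apply (∗). ∎

### 3.2 Coded Sets

A *base* is a finite, possibly empty, linearly ordered structure for the static schema, with sorts ignored. Any two bases can be amalgamated over a common substructure.

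**Definition 3.5 (Coded set).** A *coded set* $X$ is given by finitely many *tags* $t$, each with two arities $j_t,m_t$. Over a base $B$ its elements are

$$X(B)=\{(t,\bar d,\bar w):\bar d\in B^{j_t},\ \bar w\in T^{m_t}\}.$$

The *type* of $(t,\bar d,\bar w)$ consists of $t$, the atomic type of $\bar d$ in $B$, including order and equality, and $red(\bar w)$. A *morphism* $\mu:B\to B'$ is a pair of an embedding and a stretching.

A morphism maps $X(B)$ to $X(B')$ and preserves types. Each coded set has finitely many types. Finite products and disjoint unions of coded sets are coded sets.

The theorem of Nešetřil and Rödl (1977), proved independently by Abramson and Harrington (1978), states the following. For all bases $A,B$ and every $N$ there is a base $C$ such that each $N$-colouring of the embeddings $A\to C$ is constant on the embeddings into some copy of $B$.

**Lemma 3.6.** For each base $C$, let $\chi_C$ be a colouring of $X(C)$ with colours from a fixed finite set. For every base $B$ there is a morphism $\mu:B\to C$, for some $C$, such that $\chi_C(\mu x)$ depends only on the type of $x\in X(B)$.

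**Proof.** Call a *table* a function assigning a colour to each pair of a tag and a reduced tuple for it. There are finitely many tables.

Apply the Nešetřil–Rödl theorem successively to the substructures of $B$. This gives a base $C$ with the following property. For every colouring by tables of its tuples of length at most $\max_t j_t$, there is an embedding $B\to C$ on which the table of a tuple depends only on its atomic type.

As $C$ is finite, Lemma 3.2 gives one stretching $h$ such that $\chi_C(t,\bar d,h\bar w)$ depends only on $t$, $\bar d$ and $red(\bar w)$. This assigns a table to each $\bar d$, with a default colour at tags of the wrong arity. Let $\mu$ consist of the resulting embedding and $h$. ∎

### 3.3 Computing with Stable Relations

A *relation* on $X$ is a family of sets $R_B\subseteq X(B)$. It is *stable* if every morphism $B\to B'$ maps $R_B$ into $R_{B'}$. It is *invariant* if membership depends only on the type. Invariant relations are stable, and are represented by finite sets of types.

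The *saturation* $\widetilde R$ is the invariant relation whose types are those occurring in some $R_B$. In particular, $R$ is empty if and only if $\widetilde R$ is.

**Lemma 3.7.** Given finitely many stable relations and a base $B$, there is a morphism $\mu:B\to B'$ that maps $\widetilde R_B$ into $R_{B'}$ for each given relation $R$.

**Proof.** For each type of each $R$, fix a witness $(t,\bar e,\bar a)\in R_C$, for some base $C$. Apply Lemma 3.4(1) to all the tuples $\bar a$, obtaining $h$.

For each witness, and each $\bar d$ in $B$ with the atomic type of $\bar e$, amalgamate a copy of $C$ with $B$, identifying $\bar e$ with $\bar d$. Finitely many such steps give $B'\supseteq B$. Let $\mu$ consist of the inclusion and $h$.

If $x\in\widetilde R_B$, then $\mu x$ is the image under some morphism of the witness for the type of $x$. By stability, $\mu x\in R_{B'}$. ∎

For a relation $R$ on $X\times X$, let $Inf(R)_B$ be the set of elements from which an infinite $R_B$-path starts. Such a path stays within one finite base.

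**Proposition 3.8.** Stable relations are closed under union, intersection, product with a coded set, projection, composition, transitive closure and $Inf$. In each case the saturation of the result is computable from the saturations of the arguments. The time needed is polynomial in the number and size of the types of products of at most three of the coded sets involved.

**Proof.** Each operation $\Phi$ is monotone. Moreover, a morphism that maps one list of arguments into another also maps the first result into the second. This gives stability. With Lemma 3.7 it also gives

$$\mu\big(\Phi(\widetilde R,\dots)_B\big)\subseteq\Phi(R,\dots)_{B'}\subseteq\Phi(\widetilde R,\dots)_{B'}.$$

Thus replacing the arguments by their saturations does not change the saturation of the result, and we may assume that they are invariant.

Union, intersection and product are then immediate. For a projection, project the types. Composition is a projection of an intersection. For transitive closure, compute the saturations of $R\cup\dots\cup R^k$ for $k=1,2,\dots$. Each is determined by its predecessor, and the sequence increases until it becomes constant.

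For $Inf$, call $(y,y')$ a shift if the two elements have the same tag, the same tuple from the base, and strings forming a shift. This is an invariant relation. We claim that $Inf(R)$ has the same saturation as

$$\{x:\text{there is a shift }(y,y')\text{ with }x\,R^*\,y\,R^+\,y'\},$$

which the preceding operations compute.

An infinite path in a finite base has an infinite subsequence with constant tag and base tuple. By Lemma 3.4(2) it contains a shift.

Conversely, given $x,y,y'$, take $g,h$ from Lemma 3.4(3), acting identically on the base. By stability,

$$gx\ R^*\ y\ R^+\ hy\ R^+\ h^2y\ R^+\cdots.$$

So $gx\in Inf(R)$, and $gx$ has the type of $x$. ∎

## 4. Finite Representations of Choreographies

Throughout this section we fix a stratified plant $P$ and a goal $\varphi$.

### 4.1 Codes

A *pattern* $\lambda$ for agent $i$ is a $\mathcal D_i$-instance whose active domain consists of sorted variables $x_1,\dots,x_m$, with $m\le b$. Every local state has the form $\lambda[\bar v]$ for distinct values $\bar v$.

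We introduce a function symbol $f_{\lambda,\alpha,y}$ for each pattern $\lambda$, each action type $\alpha$ of the same agent, and each invented parameter $y$ of $\alpha$. Its arguments have the sorts of $x_1,\dots,x_m$, and its result has the sort of $y$.

**Definition 4.1 (Codes).** Let $B$ be a base, and let $d$ and $w$ range over $B$ and $T$.

- The codes of a catalogued sort $\sigma$ are $[d]_\sigma$ and $\langle w\rangle_\sigma$. If $\sigma$ is dense, there are also codes $\langle d,w\rangle_\sigma$.
- The codes of any other sort $\sigma$ include the *invented codes* $f_{\lambda,\alpha,y}(c_1,\dots,c_m)$ of that sort, where the $c_j$ are codes. If $\sigma$ is nominal or discrete, there are also codes $\langle w\rangle_\sigma$. If $\sigma$ is dense, there are also codes $mid_\sigma(c,c',w)$, where each of $c,c'$ is an invented code of sort $\sigma$ or one of the symbols $-\infty,+\infty$.

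Since the invention graph is acyclic, codes have bounded depth. They therefore form a coded set, in which the tag of a code is the term with its leaves from $B$ and $T$ left blank.

The codes of the catalogued sorts carry a fixed structure $W(B)$, in which distinct codes are distinct values.

- In a discrete sort, the codes $[d]$ come first, ordered as in $B$. They are followed by the codes $\langle w\rangle$ in shortlex order.
- In a dense sort, the block of codes $\langle w\rangle$ comes first. Then, for each $d$ in increasing order, comes $[d]$ followed by the block of codes $\langle d,w\rangle$. Each block is ordered by $\lhd$.
- A static relation holds of $[d_1],\dots,[d_r]$, taken in the appropriate sorts, exactly when it holds of $d_1,\dots,d_r$ in $B$. It holds of no other codes.

All these relations are invariant.

**Lemma 4.2.** Each $W(B)$ is the catalogued part of a standard domain. The catalogued part of every standard domain embeds in some $W(B)$.

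**Proof.** The first claim follows from the description of the orders.

For the second, choose in each catalogued sort a finite set $F_\sigma$ containing the catalogue's values of that sort. Take an initial segment if $\sigma$ is discrete. Let $B$ be the union of these sets, with the catalogue's relations and a linear order extending those of the sorts. Send $v\in F_\sigma$ to $[v]_\sigma$.

In a nominal or discrete sort, send the remaining values injectively to the codes $\langle w\rangle$, respecting the order if there is one. In a dense sort, embed the interval below $F_\sigma$ in the first block. Embed the interval immediately above each $d\in F_\sigma$ in the block following $[d]$. ∎

### 4.2 Schemes

A *formal action* for a pattern $\lambda$ is an action type together with a variable of $\lambda$, of the right sort, for each selected parameter.

**Definition 4.3 (Scheme).** A *scheme* $\Gamma$ consists of:

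- an invariant binary relation $\approx$ on the codes of each non-catalogued sort, and an invariant relation $<$ if the sort is ordered;
- for each pattern $\lambda$, a map $\delta_\lambda$ from tuples of codes for its variables to formal actions, depending only on the type of the tuple.

On catalogued sorts, $\approx$ is equality and $<$ is the order of $W(B)$. For pairwise inequivalent codes $\bar c$, the scheme *prescribes* in $\lambda[\bar c]$ the following action. Its type $\alpha$ and its selected parameters are given by $\delta_\lambda(\bar c)$, and each invented parameter $y$ is $f_{\lambda,\alpha,y}(\bar c)$.

There are finitely many schemes.

**Definition 4.4 (Successful scheme).** A scheme is *admissible* for $B$ if the following conditions hold of the codes over $B$.

1. The relation $\approx$ is an equivalence, and $<$ is compatible with it and induces a strict linear order on its classes.
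2. If two presentations $\lambda[\bar c]$ and $\lambda'[\bar c']$ give the same local state modulo $\approx$, their prescribed actions are the same modulo $\approx$.
3. In each non-catalogued nominal or discrete sort, the codes $\langle w\rangle$ are pairwise inequivalent. In each non-catalogued dense sort, whenever $c<c'$, the map $w\mapsto mid(c,c',w)$ is strictly increasing on $(T,\lhd)$ and takes values strictly between $c$ and $c'$.
4. No discrete sort has an infinite descending chain, or an infinite ascending chain with an upper bound.

In this case the classes form a domain $V_\Gamma(B)$, and the prescriptions define protocols on it. The scheme is *successful* for $B$ if it is admissible and these protocols are a choreography for $\varphi$.

**Lemma 4.5.** If a scheme is successful for every base, there is a choreography over every standard domain.

**Proof.** Given a standard domain $U$, choose $B$ by Lemma 4.2. We find a subdomain of $V_\Gamma(B)$ that is isomorphic to $U$ and contains the classes of all invented codes. Such a subdomain is closed under the protocols, so Lemma 2.5 then applies.

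In the catalogued sorts take the image of $U$. In the other nominal and discrete sorts take all classes. These sets are countably infinite by condition 3, and the discrete ones have order type $\omega$ by condition 4.

In a non-catalogued dense sort, let $I$ be the set of classes of invented codes. For each pair of consecutive elements of $I\cup\{-\infty,+\infty\}$, choose representatives $c,c'$ that are invented codes or infinite symbols, and add the classes of all codes $mid(c,c',w)$. This inserts a copy of $\mathbb Q$ between any two consecutive elements. The result is a countable dense order without endpoints, and so is isomorphic to $\mathbb Q$. ∎

**Lemma 4.6.** If there is a choreography over every standard domain, then for every base $B$ some scheme is successful for $B$.

**Proof.** For each base $C$, fix a standard domain $U_C$ with catalogued part $W(C)$ and a choreography $\Pi_C$ over it. We define an evaluation $ev_C$ from codes over $C$ to $U_C$.

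- Catalogued codes denote themselves.
- In the other nominal and discrete sorts, the codes $\langle w\rangle$ are evaluated by an injection.
- For each interval of a non-catalogued dense sort, fix an increasing map from $(T,\lhd)$ into it. Use the map for the interval $(ev_C\,c,ev_C\,c')$ to evaluate $mid(c,c',w)$.
- Suppose the values $ev_C\,\bar c$ are distinct and $\Pi_C$ chooses an action of type $\alpha$ in $\lambda[ev_C\,\bar c]$. Then $f_{\lambda,\alpha,y}(\bar c)$ denotes the parameter $y$ of that action.

In the cases not covered, use a default value of the appropriate sort.

Colour each pair of codes of the same non-catalogued sort by the outcome of comparing their values. Colour each pair $(\lambda,\bar c)$ by the formal action that $\Pi_C$ chooses in $\lambda[ev_C\,\bar c]$, or by a default formal action if the values are not distinct. Together these form a finite colouring $\chi_C$ of a coded set.

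Lemma 3.6 gives $\mu:B\to C$ such that $\chi_C\circ\mu$ depends only on types. Define $\Gamma$ by these colours, arbitrarily on types not realised over $B$.

Put $e=ev_C\circ\mu$. Two codes over $B$ are related by $\approx$ or $<$ exactly when their images under $e$ are related by $=$ or $<$. The map $e$ also preserves and reflects the static relations. This gives conditions 1 and 4. Condition 3 holds because stretchings are injective and preserve $\lhd$.

Since $\mu f(\bar c)=f(\mu\bar c)$ for each function symbol $f$, the map $e$ sends the action prescribed in $\lambda[\bar c]$ to the action of $\Pi_C$ in $\lambda[e\bar c]$. This gives condition 2, and shows that the image of $e$ is closed under $\Pi_C$.

Thus $e$ identifies $V_\Gamma(B)$ and its protocols with a restriction of $U_C$ and $\Pi_C$. By Lemma 2.5, $\Gamma$ is successful for $B$. ∎

We can now remove the dependence on the catalogue.

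**Theorem 4.7.** A stratified plant has a choreography for $\varphi$ over every standard domain if and only if a single scheme is successful for every base.

**Proof.** One direction is Lemma 4.5. For the other, take a chain of bases $B_1\subseteq B_2\subseteq\cdots$ such that every base embeds in one of them. By Lemma 4.6 and the finiteness of the set of schemes, some $\Gamma$ is successful for infinitely many $B_k$.

Success passes to smaller bases. Indeed, conditions 1–4 are inherited, and $V_\Gamma(B)$ is a closed subdomain of $V_\Gamma(B')$ whenever $B\subseteq B'$. Hence $\Gamma$ is successful for every base. ∎

## 5. The Complexity of Synthesis for Stratified Plants

**Theorem 5.1.** For stratified plants the choreography problem is in 2NEXPTIME. For a positive instance, protocols are computable uniformly from the catalogue.

**Proof.** By Theorem 4.7, it suffices to guess a scheme and check that it is successful for every base.

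*Admissibility.* A violation of conditions 1–3 involves $O(b)$ codes and depends only on their joint type. We search for one by listing the types.

Condition 4 says that, for each discrete sort, $Inf$ is empty for two invariant relations. One is $>$. The other leads from $(c,c'')$ to $(c',c'')$ when $c<c'<c''$. Proposition 3.8 decides this.

*Configurations.* Assume the scheme is admissible for every base. A *configuration* consists of a pattern for a global state, pairwise inequivalent codes for its variables, and a code for each variable of $\varphi$. Configurations form an invariant subset of a coded set. They denote exactly the pairs of a state and an assignment over $V_\Gamma(B)$.

The following relations on configurations are invariant:

- denoting the initial state;
- satisfying a given first-order formula;
- being related by $\to$ or by $\sim_i$, with the codes of the assignment unchanged;
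- differing by the assignment of the $j$-th code of the state to a variable $x$.

Indeed, each is determined by the tags, the maps $\delta_\lambda$, and the atomic relations among codes built from the leaves of the configurations concerned. For $\to$, these codes include the invented parameters. Paths over $V_\Gamma(B)$ lift to paths of configurations by choosing representatives.

*The goal.* Write $\neg\varphi$ with dual operators. For each state subformula we express the set of configurations satisfying it by the operations of Proposition 3.8.

Conjunction and disjunction are intersection and union. A quantifier is an intersection or union over the at most $b$ codes of the state that have the right sort. The reachable configurations are obtained by transitive closure. The operators $\bar K_i$ and $\bar C$ are preimages under $\sim_i$ and under the transitive closure of the union of these relations, restricted to reachable configurations.

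Consider $E\xi$. The maximal state subformulas of $\xi$ occur positively. Hence there is a Büchi automaton of exponential size, with transitions labelled by sets of these subformulas, having the following property (Vardi & Wolper, 1994). A run satisfies $\xi$ exactly when some accepting path has, at each step, a label consisting of formulas true at that step.

Take the product of the automaton with the configurations. By induction its transition relation $R$ is stable, with known saturation. Let $R'$ consist of the pairs in $R^+$ that end in an accepting automaton state. A configuration satisfies $E\xi$ exactly when, paired with the initial automaton state, it belongs to $Inf(R')$.

We thus compute the saturation of the set of initial configurations satisfying $\neg\varphi$. It is empty exactly when the scheme is successful for every base.

*Size.* Let $N$ be the input size. There are at most doubly exponentially many patterns and function symbols. A code has depth $O(N)$ and branching $O(N)$, and so has at most exponentially many nodes.

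Consequently, every coded set used has at most doubly exponentially many tags, and its elements have at most $m$ leaves, where $m$ is exponential in $N$. There are $2^{O(m^2)}$ reductions and $2^{O(Nm^N)}$ atomic types. Both numbers are doubly exponential in $N$. The scheme can therefore be written down and checked in doubly exponential time.

*Computability.* The structure on $T$ with the prefix order, the equal-length relation and predicates for the last letter is automatic. Its first-order theory with parameters is therefore decidable (Blumensath & Grädel, 2000). Having a given reduction is definable in it. Hence, given $B$, we can decide first-order statements about codes, $\approx$ and $<$.

This makes Lemma 4.5 effective. We can recognise consecutive invented values and take as their representatives the first codes in a fixed enumeration. We can count the predecessors of a value in a discrete sort. The isomorphisms for dense sorts are computed by back-and-forth. Finally, $B$ and the embedding of Lemma 4.2 are computable from the catalogue. Transporting the prescriptions gives the required program. ∎

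The lower bound adapts the two-player construction of Peterson and Reif (1979).

**Theorem 5.2.** The problem is 2NEXPTIME-hard, already for two agents, one nominal sort, $b=2$, no catalogue, no invention, and the goal $AG\,\neg err$.

**Proof.** We reduce from the following 2NEXPTIME-complete problem. Given tile types, horizontal and vertical constraints, a corner tile and a number $p$ in unary, decide whether the square of side $2^{2^p}$ can be tiled.

The hub chooses distinct values $u_0,u_1$ and shows them to both agents, marked by unary predicates. It also gives each agent two arbitrary $p$-ary relations over $\{u_0,u_1\}$. Such a relation encodes a number with $2^p$ bits, so each agent sees one cell of the square. The agents' action types are the tile types.

The hub sets $err$ if equal cells receive different tiles, adjacent cells receive incompatible tiles, or the corner receives the wrong tile. Equality and successor on the encoded numbers are expressed by first-order formulas of polynomial size.

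A tiling gives a choreography. Conversely, fix $u_0,u_1$. In a choreography the two agents compute the same function from cells to tiles, and this function is a tiling. ∎

This proves Theorem 2.7(1).

## 6. Undecidable Cases

Our reductions share one construction. Let $M$ be a deterministic two-counter machine, started with both counters zero. Let $S$ be a binary relation on some sort, which the hub can test.

The *$S$-simulation* of $M$ starts by choosing a value $z$ and storing it in two registers. To increment a register holding $x$, the hub guesses $y$ and tests $S(x,y)$. To decrement it, the hub guesses $y$ and tests $S(y,x)$. In both cases it then stores $y$. A zero test is a comparison with $z$. A wrong guess leads to the sink, and the flag $halt$ is set if $M$ stops. Only a constant number of values is held at any time.

Call $S$ *good* if it is an injective partial function without cycles. If $S$ is good, each register holds $S^k(z)$, where $k$ is the true counter value. In that case $halt$ is reachable only if $M$ halts. Conversely, if $M$ halts and a good $S$ has a sufficiently long path, then $halt$ is reachable.

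The hub can also *audit* $S$, using a constant number of values. It guesses a failure of functionality or injectivity, or follows a guessed path and watches for a return to its start. It sets $err$ if it finds a failure. Thus $err$ is reachable exactly when $S$ is not good.

**Theorem 6.1.** For every architecture that is not stratified, the choreography problem is undecidable for goals $AG\,\neg p$.

**Proof.** Suppose first that the invention graph has a cycle $\sigma_0\to\dots\to\sigma_k=\sigma_0$. For each edge choose an agent witnessing it. The hub can query that agent by making its local state consist of one value of sort $\sigma_j$ and a flag identifying $j$. It then reads an invented value of sort $\sigma_{j+1}$.

Protocols depend only on local states. Composing the queries therefore defines a total function $f$ on $\sigma_0$, whose graph $S$ the hub can test. The hub chooses between auditing $S$ and running the $S$-simulation. The flag $p$ is set together with $err$ or $halt$.

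If $M$ halts, there is no choreography. Either $S$ is not good, or it is good and total, and the simulation can reach $halt$. If $M$ does not halt, choose the protocols so that $f$ is the successor function of some enumeration of $\sigma_0$. This is possible because all sorts are countably infinite, and it gives a choreography.

Now suppose that an agent may invent a catalogued sort. Use two static binary relations $S,L$ on this sort. In the first step the agent invents three values. The system enters the sink if they witness that $S$ is not functional, that $S$ is not injective, that $S\not\subseteq L$, or that $L$ is not a strict partial order. Otherwise the hub runs the $S$-simulation. The goal is $AG\,\neg halt$.

If $M$ does not halt, every catalogue admits a choreography: either the agent can exhibit a witness, or $S$ is good. If $M$ halts, let $S$ be a sufficiently long finite path and $L$ its transitive closure. This catalogue admits no choreography. ∎

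This proves Theorem 2.7(2). The restriction to universal goals cannot be dropped either.

**Theorem 6.2.** The choreography problem is undecidable for the formula $AG\,\neg err\wedge EF\,halt$. This holds already for one agent, one nominal sort, no catalogue and no invention.

**Proof.** Let $S(x,y)$ mean that the agent answers "yes" when its local state consists of the ordered pair $(x,y)$. The hub either audits $S$ or runs the $S$-simulation. The first conjunct holds exactly when $S$ is good. Some good $S$ satisfies the second conjunct exactly when $M$ halts. ∎

## 7. A Procurement Scenario

Consider a variant of the order-to-cash process studied by BLP. Product codes form a catalogued nominal sort, and the catalogue records which products are components of which. Prices form a dense sort, and order references form a second nominal sort. Boundedly many orders are open at a time.

The customer reads product codes and invents prices. The manufacturer reads codes and prices, and invents references. The supplier $s$ reads all three sorts and only selects. This architecture is stratified, so Theorem 5.1 applies to goals such as

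$$AG\ \forall r,x,y\ \big(MO(r,x,y)\to K_s\,\exists y'\,PO(x,y')\ \wedge\ AF\,Closed(r)\big).$$

This says that, for each material order, the supplier knows that a purchase order for the product exists, and the material order is eventually closed. If the supplier may answer a price by inventing another, the invention graph acquires a loop. By Theorem 6.1, no algorithm handles all plants with that architecture.

Two small negotiations show why the constructions of Sections 3 and 4 are needed.

**Proposition 7.1.** There are a stratified plant with one nominal sort and a goal that admit a choreography over every finite domain with at least two values, but not over the standard domain.

**Proof.** The hub secretly fixes one of two modes and chooses an incumbent offer $x$. It repeatedly picks a challenger $y\ne x$ and shows the set $\{x,y\}$ to an agent, who selects one element. In the first mode the selected offer becomes the incumbent. In the second mode the other offer does. The process stops when the incumbent survives a challenge, and the goal is $AF\,stop$.

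On a finite domain, selecting the smaller offer in any linear order succeeds. On an infinite domain, Ramsey's theorem gives a sequence of distinct offers in which the agent always selects the later of two offers, or always the earlier. In one of the modes, this sequence yields a run that never stops. ∎

With the first mode alone, the agent succeeds by selecting the offer that comes first in a fixed enumeration. One might hope that comparing positions in an enumeration always suffices. For ordered data it does not.

**Proposition 7.2.** There are a stratified plant with one dense sort and a goal that admit a choreography. However, for no enumeration of $\mathbb Q$ is there a choreography whose decisions depend only on the order of the values and the order of their positions in the enumeration.

**Proof.** Shown prices $x<y<z$, an agent groups $y$ with its left or right neighbour, answering $\mathsf L$ or $\mathsf R$. The hub tests two conditions on prices $a<b<c<d$. If $(a,c,d)$ receives $\mathsf L$, so must $(b,c,d)$. If $(a,b,d)$ receives $\mathsf R$, so must $(a,b,c)$.

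The hub may instead follow an increasing sequence for as long as consecutive triples receive $\mathsf L$, or a decreasing sequence for as long as they receive $\mathsf R$. The goal is that no test fails and every such walk stops.

Identify $\mathbb Q$ with the sequences $w10^\omega$. Answer $\mathsf L$ exactly when $x,y$ have a longer common prefix than $y,z$; the two lengths are never equal. Both tests are passed, since for $x<y<z$ the common prefix of $x,z$ is the shorter of those of $x,y$ and $y,z$. Along a walk the lengths of common prefixes strictly decrease, so it stops.

Now suppose the answer depends only on the order of the positions of $x,y,z$ in an enumeration. Every ordering of four positions is realised by some $a<b<c<d$, as each interval is infinite. The first test then forces the answer to be independent of the position of $x$. The second forces it to be independent of the position of $z$. So it depends only on the relative positions of $y,z$, and also only on those of $x,y$. It is therefore constant, and some walk never stops. ∎

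## 8. Conclusions and Future Work

We have classified the architectures for which choreographies can be synthesised in artifact systems with bounded dynamic state and universal temporal-epistemic goals. The answer is the same for identifiers, rationals and natural numbers, and it allows read-only catalogues of any arity and finite size.

In the decidable case, unrestricted protocols are no more powerful than those generated by one finite scheme. The scheme plays the part that the finite abstraction plays in verification, although its protocols act on the whole infinite domain.

Several questions remain. Our catalogues satisfy no integrity constraints, and acyclic foreign keys would be a natural addition. Our knowledge operators treat the catalogue as public, so they do not describe what an agent learns about a private catalogue. Finally, Theorem 6.1 concerns whole architectures. Useful classes of plants with cyclic invention, such as restricted forms of counter-offer, may still admit synthesis.
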